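\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\mathrm d}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Mmean}{M_{\mathrm{mean}}}
\newcommand{\Mmax}{M_{\mathrm{max}}}
\newcommand{\Mfwd}{M_{\mathrm{fwd}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title[Looking Back]{Looking Back: Optimal Adaptive Sampling of Compressible Predictable Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a predictable process with a chaoslet expansion that is $S$-compressible, $S>1/2$, and has Malliavin--Sobolev smoothness $s>0$. The NeuralChaos architecture of Kratsios, Livieri and Schmocker approximates it with root mean square error $\varepsilon$ from $O(NP)$ values of the Brownian motion on a fixed grid, where $N=\varepsilon^{-2/(2S-1)}$ and $P=\varepsilon^{-2/s}$. We determine how far this number can be lowered when each sampling time may depend on the values already seen. If the sampling times must increase, the minimax order remains $NP$, even on average. If the scheme may look back at earlier times, still without using the future, the minimax order is $N+P$ for a budget that holds on every path, and $N$ for an average budget. More generally, fix any square-summable bounds $\beta_k$ on the chaoslet coefficients and leave the degrees unrestricted. The minimax expected number of samples for randomized schemes is then, up to universal factors, the rate--distortion function of independent Gaussian variables with variances $\beta_k^2$. The upper bounds come from a rule that evaluates sparse Hermite polynomials in mean square by reading a number of variables whose exponential moment is bounded independently of the degree.
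\end{abstract}

\maketitle

\section{Introduction}
Hedging strategies and stochastic controls are predictable processes, and their errors are naturally measured in the space $\mathcal H^2_T(\R^d)$ of square-integrable predictable processes. A numerical method sees only finitely many values of the driving Brownian motion $W$. The number of values it needs is a basic measure of cost, because it does not depend on how those values are processed.

Wiener chaos expansions suggest an estimate of this cost. A Hermite monomial of degree $P$ involves up to $P$ Gaussian coordinates of the path, so $N$ monomials should need about $NP$ samples. We show that whether this estimate is right depends on the order in which the path may be sampled.

\subsection{The current state of the art}
Kratsios, Livieri and Schmocker \cite{KLS}, building on \cite{AEKY}, expand predictable processes in \emph{chaoslets}. A chaoslet is a Haar function of time multiplied by a Hermite monomial in earlier Haar coordinates of $W$, and each such coordinate is computed from three samples. For an $S$-compressible process with Malliavin--Sobolev smoothness $s$, \cite[Theorem 4.1]{KLS} gives a neural approximation with
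\begin{equation}\label{eq:KLS}
\text{error}\ \lesssim\ N^{-(S-1/2)}+(1+P)^{-s/2},
\qquad \text{grid size}\ \lesssim\ N(P+1).
\end{equation}
The grid is fitted to the target process, but it is the same for all paths.

Path-dependent sampling is a classical subject. For linear problems with Gaussian inputs it brings essentially no gain \cite{Was}. For regular scalar stochastic differential equations it typically improves the constant and leaves the order unchanged \cite{MG}. For the minimum of a Brownian path, Calvin, Hefter and Herzwurm \cite{CHH} obtain every polynomial order, whereas fixed grids give order $1/2$. The effect of sampling in chronological order has recently been studied for square-root processes \cite{Vol,CIR}. We know of no earlier result on adaptive sampling of general sparse chaos expansions.

The closest method is that of T\'anczos and Castro \cite{TC}, who use Wald's sequential test \cite{Wald} to locate the support of a structured sparse signal. We also use Wald's test, although our problem has no hidden signal: all coordinates are standard Gaussian, and the aim is to approximate a known function of them.

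\subsection{Limitations}
We count Brownian samples, and make no claim about network parameters or arithmetic operations. As in \eqref{eq:KLS}, the target has a chaoslet expansion, the scheme may depend on that expansion, and the error is measured in mean square. The lower bounds are minimax statements, proved with explicit targets constructed for the purpose.

\subsection{Our results}
Put $N_\varepsilon=\varepsilon^{-2/(2S-1)}$ and $P_\varepsilon=\varepsilon^{-2/s}$. On the class covered by \eqref{eq:KLS}, we find the minimax number of samples for error $\varepsilon$, up to constant factors, in three models (Theorem \ref{thm:three}).
\begin{center}
\begin{tabular}{lll}
\hline
Sampling times & Budget & Minimax order\\
\hline
adaptive and increasing & on average & $N_\varepsilon P_\varepsilon$\\
adaptive, may look back & on every path & $N_\varepsilon+P_\varepsilon$\\
adaptive, may look back & on average & $N_\varepsilon$\\
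\hline
\end{tabular}
\end{center}
Looking back does not violate predictability: at time $t$ our schemes have only asked for values $W_u$ with $u\le t$. It is possible whenever the path is stored, or is simulated by Brownian bridge refinement.

On the positive side, the product $N(P+1)$ in \eqref{eq:KLS} can thus be replaced by the sum $N+P$ (Theorem \ref{thm:sum}). For $S=s=1$ the cost drops from $\varepsilon^{-4}$ to $\varepsilon^{-2}$. For the average cost, Malliavin smoothness is not needed at all. In fact, for \emph{every} square-summable coefficient profile, the minimax average cost over chaoslets of all degrees is comparable to the Gaussian rate--distortion function of that profile (Theorem \ref{thm:rd}).

On the negative side, no step-size control improves the minimax order in \eqref{eq:KLS}. Without a smoothness assumption the gap is unlimited. There are processes that need $O(\log^2(1/\varepsilon))$ samples on average with look-back, while schemes with increasing sampling times converge as slowly as one wishes (Proposition \ref{prop:slow}).

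The gain rests on one property of the normalized Hermite polynomials: $\sup_{a\ge1}\|h_a\|_{L^1}<1$. For general product bases, this property is necessary and sufficient for a degree-free bound (Propositions \ref{prop:read} and \ref{prop:converse}). In particular, it fails for the chaos of the simple random walk.

\section{Preliminaries}
\subsection{Notation}
\emph{Sets and norms.} We write $\N_+=\{1,2,\dots\}$ and $\log^-x=\max\{0,-\log x\}$. Logarithms are natural. The norm of $\R^d$, or of a Hilbert space of coefficients, is $|\cdot|$.

\emph{Stochastic analysis.} Fix $T>0$, $d,D\in\N_+$ and a $D$-dimensional Brownian motion $W$. For a process $X$ we put $\|X\|^2=\E\int_0^T|X_t|^2\,\ud t$. For a random variable, $\|\cdot\|$ is the $L^2$-norm. A \emph{seed} is a uniform variable $U$ on $[0,1]$ that is independent of $W$. It supplies all coin tosses.

\subsection{Chaoslets, compressibility and smoothness}
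For an interval $J\subseteq[0,T]$ with left endpoint $u$, midpoint $v$ and right endpoint $w$, let
\[
\psi_J=|J|^{-1/2}\big(\one_{[v,w)}-\one_{[u,v)}\big),
\qquad
Z^j_J=\int_0^T\psi_J\,\ud W^j=\frac{W^j_u-2W^j_v+W^j_w}{|J|^{1/2}}.
\]
We abbreviate $Z_J=Z^1_J$. As $J$ ranges over the dyadic subintervals of $[0,T]$ and $1\le j\le D$, the \emph{Haar coordinates} $Z^j_J$ are independent standard Gaussian variables. Let $(h_a)_{a\ge0}$ be the orthonormal Hermite polynomials. For a finitely supported multi-index $\alpha$, put $H_\alpha=\prod_{J,j}h_{\alpha_{J,j}}(Z^j_J)$.

A \emph{chaoslet} is either the constant $T^{-1/2}$ or a process $\psi_\Delta(t)H_\alpha$, where $\Delta$ is dyadic and every interval used by $\alpha$ lies to the left of $\Delta$. Its degree is $\sum\alpha_{J,j}$, and the constant has degree zero. The chaoslets are orthonormal.\footnote{They are described as a basis in \cite{KLS}. However, each has a deterministic time integral, so their closed span does not contain $W^1$. We use only orthonormality. A dictionary that also contains Hermite products of increments is used in \cite{Ctl}; for increments, see Section \ref{sec:increments}.}

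\begin{definition}[Target classes]
For a non-negative sequence $\beta\in\ell^2$, let $\mathcal X(\beta)$ consist of all $X=\sum_{k\ge1}b_k\mathfrak m_k$, where the $\mathfrak m_k$ are distinct chaoslets and $b_k\in\R^d$ satisfy $|b_k|\le\beta_k$. For $S>1/2$ and $s>0$, let $\mathcal X^{S,s}$ consist of all such sums with
\[
|b_k|\le k^{-S}\quad\text{for all }k,
\qquad
\sum_k(1+\deg\mathfrak m_k)^s|b_k|^2\le1.
\]
\end{definition}
Up to normalization, the last two conditions are the hypotheses of \eqref{eq:KLS}. For $\varepsilon>0$, define
\begin{equation}\label{eq:R}
R_\beta(\varepsilon)=\min\Big\{\frac12\sum_k\log\frac1{\delta_k}\ :\ \delta_k\in(0,1],\ \sum_k\delta_k\beta_k^2\le\varepsilon^2\Big\}.
\end{equation}
This is the rate--distortion function of independent Gaussian variables with variances $\beta_k^2$; see \cite{Kol} and \cite[Chapter 10]{CT}. We need only formula \eqref{eq:R}, and the fact that the minimum is attained with finitely many $\delta_k<1$. If $\varepsilon^2\ge\sum\beta_k^2$, take all $\delta_k=1$. Otherwise choose $w>0$ with $\sum\min\{\beta_k^2,w\}=\varepsilon^2$. Then $\delta_k=\min\{1,w/\beta_k^2\}$ is optimal, since it minimizes $\log(1/\delta)+\delta\beta_k^2/w$ on $(0,1]$.

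\subsection{Sampling schemes}
Our model of sequential evaluation is the usual one \cite{MG}, with a seed added.

\begin{definition}[Causal and forward schemes]
A \emph{sampling rule} requests times $\tau_1,\tau_2,\ldots\in[0,T]$. After $k\ge0$ requests, the decision to stop and the next time $\tau_{k+1}$ are Borel functions of $(U,W_{\tau_1},\dots,W_{\tau_k})$. The number $\nu$ of requests is almost surely finite. Let $\mathcal G$ be the $\sigma$-field generated by $U$ and the sequence of answers. A \emph{scheme} is a sampling rule together with a square-integrable, $\mathcal G$-measurable output $\widehat X$ with values in $L^2([0,T];\R^d)$. It is
\begin{itemize}
\item \emph{causal} if, for every $t$, the restriction of $\widehat X$ to $[0,t]$ is a function of $U$ and of the answers received before the first request for a time beyond $t$;
\item \emph{forward} if $\tau_1\le\tau_2\le\cdots$;
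\item \emph{deterministic} if it does not use $U$.
\end{itemize}
\end{definition}

The output of a deterministic causal scheme belongs to $\mathcal H^2_T(\R^d)$: a predictable version is the limit of its averages over $[t-1/m,t]$ as $m\to\infty$. Every NeuralChaos model is a deterministic causal forward scheme.

Among causal schemes with $\|X-\widehat X\|\le\varepsilon$, let $\Mmean(X,\varepsilon)$ be the infimum of $\E\nu$, and let $\Mmax(X,\varepsilon)$ be the infimum of $\operatorname{ess\,sup}\nu$. Let $\Mfwd(X,\varepsilon)$ be the infimum of $\E\nu$ among those that are also forward. None of our lower bounds uses causality.

\section{The skip-or-read rule}\label{sec:rule}
We describe the rule for a general product basis. Let $z_1,\dots,z_K$ be independent with law $\mu$, and independent of $U$. Let $(\phi_a)_{a\ge0}$ be a finite or countable real orthonormal basis of $L^2(\mu)$, with $\phi_0=1$ and at least two elements. In this setting write
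\[
H_\alpha=\prod_{i=1}^K\phi_{\alpha_i}(z_i),
\qquad
\rho=\sup_{a\ge1}\int|\phi_a|\,\ud\mu\le1.
\]
A \emph{reading rule} reveals variables one at a time, and each of its decisions depends on $U$ and on the values already read. Let $Q$ be the set of indices read, let $n=|Q|$, and put $\mathcal R=\sigma(U,Q,(z_i)_{i\in Q})$.

Let $f=\sum c_\alpha H_\alpha$ be square-integrable, with coefficients in a separable real Hilbert space. The event $\{Q=q\}$ is determined by $U$ and $(z_i)_{i\in q}$. Therefore
\begin{equation}\label{eq:gate}
\E[f\mid\mathcal R]=\sum_\alpha c_\alpha H_\alpha\,\one_{\{\supp\alpha\subseteq Q\}}.
\end{equation}

The input of our rule is a finitely supported function $\pi$ from multi-indices to $[0,1)$. We call $\pi(\alpha)$ the \emph{weight} of $\alpha$, and we call $\alpha$ \emph{live} if its weight is positive. To \emph{round} the weights means to replace each weight $p\in(0,1/2)$, independently, by $1/2$ with probability $2p$ and by $0$ otherwise.

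The rule first rounds the weights and then performs steps $i=1,\dots,K$. Before step $i$, the weights are indexed by the exponents of $z_i,\dots,z_K$. We write such an index as $(a,\gamma)$, where $a$ is the exponent of $z_i$ and $\gamma$ is the \emph{tail}.
\begin{enumerate}
\item \emph{Skip or read.} If every live index has $a=0$, skip $z_i$. Otherwise read $z_i$, and let $(a_*,\gamma_*)$ be the lexicographically first live index with $a_*\ge1$.
\item \emph{Merge.} Give each tail $\gamma$ the weight $\max_a\pi(a,\gamma)$.
\item \emph{Update.} Suppose that $z_i$ was read and that $(a_*,\gamma_*)$ was the only live index with tail $\gamma_*$. Then replace the weight $p$ of $\gamma_*$ by
\begin{equation}\label{eq:bayes}
p'(z_i)=\frac{p\,\phi_{a_*}(z_i)^2}{1-p+p\,\phi_{a_*}(z_i)^2}.
\end{equation}
\item \emph{Round} the weights.
\end{enumerate}

\begin{proposition}[Degree-free reading]\label{prop:read}
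Suppose that $\rho<1$, and put $\lambda=2/(1+\rho)>1$. For every $f=\sum c_\alpha H_\alpha$ as above, the skip-or-read rule satisfies
\begin{equation}\label{eq:read}
\big\|\E[f\mid\mathcal R]\big\|^2\ge\sum_\alpha\pi(\alpha)|c_\alpha|^2
\qquad\text{and}\qquad
\E\lambda^n\le\prod_\alpha\big(1-\pi(\alpha)\big)^{-2}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app:rule}.
\end{proof}

\begin{corollary}[Causal sampling of chaoslets]\label{cor:causal}
Let $\mathfrak m_1,\mathfrak m_2,\dots$ be distinct chaoslets. Let $\delta_k\in(0,1]$, with $\delta_k=1$ for all but finitely many $k$. There is a sampling rule, depending only on these data, such that every $X=\sum b_k\mathfrak m_k\in\mathcal H^2_T(\R^d)$ has a causal output $\widehat X$, linear in $X$, with
\[
\|X-\widehat X\|^2\le\sum_k\delta_k|b_k|^2
\qquad\text{and}\qquad
\E e^{\nu/100}\le\prod_k\delta_k^{-2}.
\]
In particular, $\E\nu\le200\sum_k\log(1/\delta_k)$.
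\end{corollary}
\begin{proof}
See Appendix \ref{app:rule}.
\end{proof}

\subsection{Discussion of the rule}
Consider one Gaussian monomial $z_1\cdots z_P$. Read its factors until the square of the partial product falls below $\delta$, and output zero if that happens. The mean square error is at most $\delta$. Since $\E\log z_i^2<0$, only $O(1+\log(1/\delta))$ factors are read on average. This is a one-sided sequential test \cite{Wald} between the Gaussian law and its tilt by $(z_1\cdots z_P)^2$, and \eqref{eq:bayes} is Bayes' formula for that test.

Sums of monomials raise two difficulties. First, the terms of \eqref{eq:gate} need not be orthogonal, so their squared errors do not simply add. Second, a large common factor can keep the tests of all monomials running at once. The rule handles the first difficulty by merging monomials as soon as their tails agree. It handles the second by updating at most one weight per variable read.

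Rounding is the Russian roulette of Monte Carlo simulation \cite{HH}. Tracking how coefficients merge under restrictions is a familiar way to build decision trees for Boolean functions; see, e.g., \cite{STV}.

\section{Main Results}
We first state what looking back achieves, and then what cannot be improved.

\subsection{Optimal adaptive sampling results}
\begin{theorem}[Rate--distortion law]\label{thm:rd}
For every non-negative $\beta\in\ell^2$ and every $\varepsilon>0$,
\[
\tfrac13R_\beta(\varepsilon)\ \le\ \sup_{X\in\mathcal X(\beta)}\Mmean(X,\varepsilon)\ \le\ 400\,R_\beta(\varepsilon).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper} for the upper bound and Appendix \ref{app:lower} for the lower bound.
\end{proof}

The same $\varepsilon$ appears on both sides, and the constants do not depend on $T$, $d$ or $D$. Smoothness enters when the number of samples must be bounded on every path.

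\begin{theorem}[$N+P$ samples suffice]\label{thm:sum}
Let $S>1/2$ and $s>0$. There is a constant $C=C(S,s)$ such that, for every $X\in\mathcal X^{S,s}$ and all $N,P\in\N_+$, some deterministic causal scheme satisfies
\[
\|X-\widehat X\|\le C\big(N^{-(S-1/2)}+(1+P)^{-s/2}\big),
\qquad \nu\le C(N+P),
\qquad \E\nu\le CN.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\subsection{Lower bounds and the order of the samples}
The next theorem shows that both budgets in Theorem \ref{thm:sum} are optimal, and that forward schemes attain neither.

\begin{theorem}[Three minimax orders]\label{thm:three}
Let $S>1/2$ and $s>0$, and put $N_\varepsilon=\varepsilon^{-2/(2S-1)}$ and $P_\varepsilon=\varepsilon^{-2/s}$. As $\varepsilon\downarrow0$,
\begin{align*}
\sup_{X\in\mathcal X^{S,s}}\Mmean(X,\varepsilon)&\asymp N_\varepsilon,\\
\sup_{X\in\mathcal X^{S,s}}\Mmax(X,\varepsilon)&\asymp N_\varepsilon+P_\varepsilon,\\
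\sup_{X\in\mathcal X^{S,s}}\Mfwd(X,\varepsilon)&\asymp N_\varepsilon P_\varepsilon.
\end{align*}
The implied constants depend only on $S$ and $s$.
\end{theorem}
\begin{proof}
See Appendices \ref{app:upper} and \ref{app:lower}.
\end{proof}

The last lower bound uses products of Haar coordinates on nested intervals. A forward scheme passes all their left endpoints before it can tell whether the product will be large. It must therefore sample near most of these endpoints in advance. A scheme that looks back can wait, and fetch them only when they matter.

\begin{proposition}[Forward schemes can be arbitrarily slow]\label{prop:slow}
Let $\beta\in\ell^2$ have strictly positive entries, and let $\eta_M\to0$ as $M\to\infty$. There is $X\in\mathcal X(\beta)$ such that, for all sufficiently large integers $M$, every forward scheme with $\E\nu\le M$ has $\|X-\widehat X\|>\eta_M$.
\end{proposition}
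\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

For example, let $\beta_k=e^{-k}$. The choice $\delta_k=\min\{1,e^{2(k-N)}\}$ in \eqref{eq:R} gives squared error at most $(N+1)e^{-2N}$ at rate at most $N^2/2$. By Theorem \ref{thm:rd}, the process in Proposition \ref{prop:slow} then satisfies $\Mmean(X,\varepsilon)=O(\log^2(1/\varepsilon))$.

\section{Implications for hedging and for other chaos expansions}
\subsection{One rule for a whole space of strategies}
The rule of Corollary \ref{cor:causal} does not use the coefficients, so it can be fixed before they are trained. Take $d=D$, any $N$ chaoslets and $\delta\in(0,1)$. Put $\delta_k=\delta$ for these chaoslets and $\delta_k=1$ otherwise. The resulting rule has $\E\nu\le200N\log(1/\delta)$. By It\^o's isometry in the filtration enlarged by $U$, every strategy $X$ in the span of these chaoslets satisfies
\[
\E\Big|\int_0^T(X_t-\widehat X_t)\cdot\ud W_t\Big|^2\le\delta\,\|X\|^2.
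\]

\subsection{Expansions in Brownian increments}\label{sec:increments}
Replace the Haar coordinates by the normalized increments of $W$ on a fixed partition. Replace the chaoslets by orthonormal processes $e_k(t)H_{\alpha_k}$, where $e_k$ vanishes until all increments used by $\alpha_k$ are complete. The proof of Corollary \ref{cor:causal} applies unchanged. Here the intervals do not overlap, so the rule is forward once repeated requests are omitted. For such expansions, step-size control already gives the degree-free bound.

\subsection{Random walks and other product bases}
Return to the setting of Section \ref{sec:rule}. If $\rho<1$, take $\pi(\alpha)=3/4$ for a single $\alpha$ in Proposition \ref{prop:read}. It follows that every basis function can be approximated with error $1/2$ from at most $\log16/\log\lambda$ reads on average. This fails whenever $\rho=1$.

\begin{proposition}[The condition $\rho<1$ is necessary]\label{prop:converse}
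Suppose that $\rho=1$. For every $K$ there is a basis function $H_\alpha$ in $K$ variables such that every reading rule with $\|H_\alpha-\E[H_\alpha\mid\mathcal R]\|\le1/2$ has $\E n\ge K/2$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:rule}.
\end{proof}

This applies to the Walsh basis, which is the chaos of the simple random walk.

\section{Conclusion}
The grid size of NeuralChaos is minimax optimal among all schemes that sample in chronological order. A causal scheme that may look back replaces the product of sparsity and degree by their sum. Its optimal average cost does not involve the degree, and is governed by the rate--distortion function of the coefficients. We have not determined the best constants in Theorem \ref{thm:rd}, or what happens when only a bounded number of backward moves is allowed.

\appendix
\section{Proofs of the results on reading rules}\label{app:rule}
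Steps 1 and 2 prove the two inequalities of Proposition \ref{prop:read}. Step 3 bounds $\rho$ for Hermite polynomials, Step 4 proves Corollary \ref{cor:causal}, and Step 5 proves the converse.

Let $\pi_0$ be the rounded initial weights, and let $\pi_i$ be the weights after step $i$ of the rule. These take values in $\{0\}\cup[1/2,1)$. Write $\E_i$ for the conditional expectation given the coins tossed and the values read up to the end of step $i$. The decision to read $z_i$, and the index $(a_*,\gamma_*)$, are known after step $i-1$. Given that history, $z_i$ has law $\mu$ and is independent of the new coins.

\subsection{Step 1 -- Retained energy}
Let $f_i$ be the function of $z_{i+1},\dots,z_K$ obtained from $f$ by substituting the values read in the first $i$ steps and integrating out the skipped variables. Denote its coefficients by $c_i(\gamma)$, and put
\[
\mathcal E_i=\sum_\gamma\pi_i(\gamma)\,|c_i(\gamma)|^2.
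\]
We claim that $\E_{i-1}\mathcal E_i\ge\mathcal E_{i-1}$. Rounding preserves the mean of each weight, so we may ignore it.

If $z_i$ is skipped, then all live indices have the form $(0,\gamma)$, and $c_i(\gamma)=c_{i-1}(0,\gamma)$. Hence $\mathcal E_i=\mathcal E_{i-1}$.

If $z_i$ is read, then $c_i(\gamma)=g_\gamma(z_i)$, where $g_\gamma=\sum_ac_{i-1}(a,\gamma)\phi_a$. By Parseval's identity, a tail $\gamma$ whose weight is not updated contributes in expectation
\[
\max_a\pi_{i-1}(a,\gamma)\sum_a|c_{i-1}(a,\gamma)|^2
\ \ge\ \sum_a\pi_{i-1}(a,\gamma)\,|c_{i-1}(a,\gamma)|^2.
\]
It remains to treat an updated tail $\gamma_*$. Write $\phi=\phi_{a_*}$, $g=g_{\gamma_*}$ and $c=c_{i-1}(a_*,\gamma_*)=\int g\phi\,\ud\mu$. Only one index with this tail is live, so these indices contribute exactly $p|c|^2$ to $\mathcal E_{i-1}$. By \eqref{eq:bayes},
\[
\int_{\{\phi\ne0\}}\frac{\phi^2}{p'}\,\ud\mu\le\int\frac{1-p+p\phi^2}{p}\,\ud\mu=\frac1p.
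\]
The Cauchy--Schwarz inequality now gives $p|c|^2\le\int p'|g|^2\,\ud\mu$, which proves the claim.

After step $K$ only the empty index remains. Its weight is at most one, and its coefficient is $\E[f\mid\mathcal R]$ by \eqref{eq:gate}. Thus
\[
\big\|\E[f\mid\mathcal R]\big\|^2\ge\E\mathcal E_K\ge\E\mathcal E_0=\sum_\alpha\pi(\alpha)|c_\alpha|^2.
\]

\subsection{Step 2 -- Number of reads}
Put
\[
v(p)=1+\sqrt{\frac p{1-p}},
\qquad
\Psi_i=\prod_\gamma v(\pi_i(\gamma))\ge1.
\]
Then $v(0)=1$, and $v\ge2$ on $[1/2,1)$. When a weight $p<1/2$ is rounded, the mean of its factor is $1+2p$. This is at most $v(p)$, because $4p(1-p)\le1$. The roundings are independent, so they do not increase the expected product.

A skip leaves $\Psi$ unchanged. Suppose that $z_i$ is read. For each tail, merging replaces the product of the factors with that tail by the largest one, which does not increase the product. If at least two live indices have tail $\gamma_*$, merging removes a factor that is at least $2\ge\lambda$. Otherwise the update multiplies the odds $p/(1-p)$ by $\phi_{a_*}(z_i)^2$. With $x=\sqrt{p/(1-p)}\ge1$, we get
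\[
\int v(p')\,\ud\mu\le1+\rho x\le\frac{1+\rho}2(1+x)=\frac{v(p)}\lambda.
\]
In both cases $\E_{i-1}\Psi_i\le\Psi_{i-1}/\lambda$.

Let $n_i$ be the number of reads in the first $i$ steps. We have shown that $\lambda^{n_i}\Psi_i$ is a supermartingale, so $\E\lambda^n\le\E\Psi_0$. An initial weight $p<1/2$ contributes the factor $1+2p\le(1-p)^{-2}$ to $\E\Psi_0$. An initial weight $p\ge1/2$ contributes $v(p)\le1+p/(1-p)\le(1-p)^{-2}$. This completes the proof of Proposition \ref{prop:read}. \qed

\subsection{Step 3 -- Hermite polynomials}
\begin{lemma}\label{lem:hermite}
If $Z$ is standard Gaussian, then $\E|h_a(Z)|\le\sqrt{7/8}$ for all $a\ge1$. Consequently $\lambda\ge e^{1/31}$ for the Hermite basis.
\end{lemma}
\begin{proof}
Mehler's formula states that, for $0\le x<1$,
\[
\sum_{a\ge0}x^ah_a(z)^2=(1-x^2)^{-1/2}\exp\Big(\frac{xz^2}{1+x}\Big).
\]
Evaluate at $Z$, multiply by $G=e^{-Z^2/2}$ and take expectations. The right-hand side becomes $(2(1-x))^{-1/2}$, so
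\[
\E[G\,h_a(Z)^2]=2^{-1/2}\binom{2a}a4^{-a}.
\]
This equals $2^{-1/2}$ for $a=0$ and is at most $2^{-3/2}$ for $a\ge1$. Fix $a\ge1$ and write $h=h_a(Z)$. Since $\E h^2=1$ and $0<G\le1$,
\[
2^{-3/2}\le\E\big[(G-\tfrac12)(1-h^2)\big]
\le\tfrac12\big\|1-|h|\big\|\,\big\|1+|h|\big\|
=\sqrt{1-(\E|h|)^2}.
\]
This proves the first claim. For the second, $2/(1+\sqrt{7/8})>1.033>e^{1/31}$.
\end{proof}

\subsection{Step 4 -- Causal assembly}\label{app:causal}
\begin{proof}[Proof of Corollary \ref{cor:causal}]
Write $\mathfrak m_k=e_k(t)H_{\alpha_k}$. Collecting terms gives $X=\sum c_\alpha H_\alpha$ with $c_\alpha\in L^2([0,T];\R^d)$. Chaoslets with the same $\alpha$ have orthonormal time factors, so
\[
|c_\alpha|^2=\sum_{k:\,\alpha_k=\alpha}|b_k|^2.
\]
Put $\pi(\alpha)=\max\{1-\delta_k:\alpha_k=\alpha\}$, with $\max\emptyset=0$.

The live indices use finitely many Haar coordinates. List these as $z_1,\dots,z_K$, in non-decreasing order of the right endpoints of their intervals. Run the skip-or-read rule, making three requests for each coordinate read, so that $\nu=3n$. Output $\widehat X=\E[X\mid\mathcal R]$, which is given by \eqref{eq:gate}.

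Apply Proposition \ref{prop:read} to $f=\E[X\mid z_1,\dots,z_K]$. Together with Lemma \ref{lem:hermite}, it gives
\begin{gather}
\|X-\widehat X\|^2=\|X\|^2-\|\widehat X\|^2\le\sum_\alpha(1-\pi(\alpha))|c_\alpha|^2\le\sum_k\delta_k|b_k|^2,\notag\\
\E e^{n/31}\le\prod_k\delta_k^{-2}.\label{eq:moment}
\end{gather}
Since $\nu/100\le n/31$, the exponential bound follows. Jensen's inequality then bounds $\E\nu$.

Finally, fix $t$. A chaoslet that does not vanish on $[0,t]$ uses only intervals with right endpoint at most $t$. All listed coordinates with this property are read or skipped before the first request beyond $t$. By \eqref{eq:gate}, the restriction of $\widehat X$ to $[0,t]$ is known at that moment. Hence the scheme is causal.
\end{proof}

\subsection{Step 5 -- The converse}
\begin{proof}[Proof of Proposition \ref{prop:converse}]
Since $\rho=1$, there is $a\ge1$ such that $F=\prod_{i=1}^K\phi_a(z_i)$ satisfies $\E|F|\ge0.99$. Then $\||F|-1\|^2\le0.02$. By \eqref{eq:gate}, $\E[F\mid\mathcal R]=F\one_{\{n=K\}}$. If the error is at most $1/2$, then
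\[
\frac{\sqrt3}2\le\big\|F\one_{\{n=K\}}\big\|\le\PP(n=K)^{1/2}+\sqrt{0.02}.
\]
Thus $\PP(n=K)\ge1/2$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}
\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rd}]
Apply Corollary \ref{cor:causal} with the minimizer in \eqref{eq:R}.
\end{proof}

We next use Gaussian hypercontractivity \cite[Theorem 5.10]{Jan}: every real random variable $Y$ in the sum of the Wiener chaoses of order at most $P$ satisfies
\begin{equation}\label{eq:hyper}
(\E|Y|^4)^{1/4}\le3^{P/2}\|Y\|.
\end{equation}
The same holds for Hilbert-valued $Y$. Indeed, if $Y_j$ are its coordinates, then $(\E|Y|^4)^{1/2}\le\sum_j(\E Y_j^4)^{1/2}$ by Minkowski's inequality.

\begin{proof}[Proof of Theorem \ref{thm:sum}]
Use the scheme of Appendix \ref{app:causal} with $\delta_k=\min\{1,(k/N)^{2S}\}$. Then
\[
\sum_k\log\frac1{\delta_k}=2S\log\frac{N^N}{N!}\le2SN.
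\]
Consequently $\E\nu\le400SN$, and
\[
\|X-\widehat X\|^2\le N^{1-2S}+\sum_{k>N}k^{-2S}\le\frac{2S}{2S-1}N^{1-2S}.
\]
Put $m=\lceil124(SN+2P)\rceil$. By \eqref{eq:moment} and Markov's inequality,
\[
\PP(n>m)\le e^{4SN-m/31}\le e^{-8P}.
\]

Stop the rule when it is about to make its $(m+1)$-st read. Let $\mathcal R'$ be the information of the stopped rule, and output $X'=\E[X\mid\mathcal R']$. This scheme is causal by the same argument as before. It makes at most $3m$ requests on every path, and at most $400SN$ on average. The variable $\widehat X\one_{\{n\le m\}}$ is $\mathcal R'$-measurable, so
\[
\|X-X'\|\le\big\|X-\widehat X\one_{\{n\le m\}}\big\|\le\|X-\widehat X\|+\big\|X\one_{\{n>m\}}\big\|.
\]
Split $X=X_{\le P}+X_{>P}$ according to degree. The definition of $\mathcal X^{S,s}$ gives $\|X_{\le P}\|\le1$ and $\|X_{>P}\|\le(1+P)^{-s/2}$. By H\"older's inequality and \eqref{eq:hyper},
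\[
\big\|X\one_{\{n>m\}}\big\|\le(1+P)^{-s/2}+3^{P/2}\,\PP(n>m)^{1/4}\le(1+P)^{-s/2}+e^{-P}.
\]
Since $e^{-P}\le C(s)(1+P)^{-s/2}$, the stopped scheme satisfies all three bounds.

It remains to remove the seed. Consider the conditional mean square error and the conditional expected cost given $U$. Each exceeds three times its mean with probability at most $1/3$. Fix a value of $U$ for which neither does.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:three}]
Take $N=\lceil C'N_\varepsilon\rceil$ and $P=\lceil C'P_\varepsilon\rceil$, with $C'=C'(S,s)$ large. Theorem \ref{thm:sum} gives the first two bounds. The third is the truncation used in \cite{KLS}. Keep the terms with $k\le N$ and $\deg\mathfrak m_k\le P$. They are computed causally from a fixed grid of at most $3NP$ points, and the squared error is at most $\sum_{k>N}k^{-2S}+(1+P)^{-s}$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
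Step 1 records what a rule cannot know about an interval that it never enters. Steps 2 and 3 treat a single product of Haar coordinates, on disjoint and on nested intervals. Step 4 assembles the targets. Throughout, a sampling rule is fixed, and $\nu_B$ is its number of requests in a set $B$.

\subsection{Step 1 -- Unvisited intervals}
Conditioning on unobserved Brownian bridges is standard in strong approximation \cite{CC,MG}. We use the following form.

\begin{lemma}\label{lem:bridge}
Let $J_1,\dots,J_\ell\subseteq[0,T]$ be disjoint open intervals. Let $W^\circ$ be the path obtained from $W$ by linear interpolation across each of them, and put $\mathcal F^\circ=\sigma(U,W^\circ)$. Let $A$ be the event that no request falls in their union. Then $A\in\mathcal F^\circ$, and $Y\one_A$ is $\mathcal F^\circ$-measurable whenever $Y$ is $\mathcal G$-measurable. Moreover, $(Z_{J_1},\dots,Z_{J_\ell})$ is a standard Gaussian vector independent of $\mathcal F^\circ$.
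\end{lemma}
\begin{proof}
Run the rule on $W$ and on $W^\circ$ with the same seed. The two runs make the same requests up to and including the first one in $\bigcup J_i$, and they receive the same answers before it. This proves both measurability claims. The restrictions of $W-W^\circ$ to the $J_i$ are independent Brownian bridges, independent of $\mathcal F^\circ$. Finally, $Z_{J_i}$ is a function of the $i$-th bridge.
\end{proof}

\subsection{Step 2 -- Products on disjoint intervals}
\begin{lemma}\label{lem:disjoint}
Let $J_1,\dots,J_P$ be disjoint dyadic subintervals of a dyadic interval $B$. Put $F=\prod_{i=1}^PZ_{J_i}$, and let $Y\in L^2(\mathcal G)$.
\begin{enumerate}
\item If $\nu_B<P$ almost surely, then $\|F-Y\|\ge1$.
\item If $\E\nu_B\le P/2$, then $\|F-Y\|^2\ge\exp(-6\,\E\nu_B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q$ be the set of $i$ such that some request falls in the interior of $J_i$. Put $n=|Q|\le\nu_B$ and $\Lambda=\prod_{i\in Q}Z_{J_i}^2$. For $q\subsetneq\{1,\dots,P\}$, apply Lemma \ref{lem:bridge} to the interiors of the $J_i$ with $i\notin q$. The variables $Z_{J_i}$ with $i\in q$ are $\mathcal F^\circ$-measurable, so
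\[
\E[FY\one_{\{Q=q\}}]=0,
\qquad
\E[F^2\one_{\{Q=q\}}]=\E[\Lambda\one_{\{Q=q\}}].
\]
Summing over $q$ gives
\begin{equation}\label{eq:missed}
\|F-Y\|^2\ge\E[F^2\one_{\{n<P\}}]=\E[\Lambda\one_{\{n<P\}}].
\end{equation}
This proves (1).

For (2), put $p=\PP(n=P)$. By Markov's inequality, $p\le\min\{1/2,\E n\}$. Lemma \ref{lem:bridge}, applied to one interval, shows that $\{i\in Q\}$ is independent of $Z_{J_i}$. Also,
\[
\E\log^-Z_{J_i}^2\le\frac1{\sqrt{2\pi}}\int_{-1}^1\log\frac1{z^2}\,\ud z<2.
\]
Therefore
\[
\E[\one_{\{n<P\}}\log\Lambda]\ge-\sum_{i=1}^P\E[\one_{\{i\in Q\}}\log^-Z_{J_i}^2]\ge-2\,\E n.
\]
Apply Jensen's inequality conditionally on $\{n<P\}$. Since $1-p\ge1/2$ and $1-p\ge e^{-2p}$,
\[
\E[\Lambda\one_{\{n<P\}}]\ge(1-p)\exp\Big(-\frac{2\,\E n}{1-p}\Big)\ge e^{-2p-4\E n}\ge e^{-6\E n}.
\]
Together with \eqref{eq:missed}, this proves (2).
\end{proof}

\subsection{Step 3 -- Products on nested intervals}
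\begin{lemma}\label{lem:nested}
For every dyadic interval $B$ and every $P\in\N_+$, there are distinct dyadic intervals $I_1,\dots,I_P\subset B$ such that $F=\prod_{m=1}^PZ_{I_m}$ has the following property. For every forward rule and every $Y\in L^2(\mathcal G)$,
\[
\|F-Y\|^2\ge\frac1{128}\Big(1-\frac{\E\nu_B}P\Big).
\]
\end{lemma}
\begin{proof}
\emph{The intervals.} Let $\theta$ be the power of two with $1/(16P)<\theta\le1/(8P)$. Let $I_1$ be the right half of $B$. Define $I_m=[l_m,l_m+L_m)$ recursively by
\[
L_{m+1}=\theta L_m,
\qquad
l_{m+1}=l_m+\theta L_m.
\]
Thus $I_{m+1}$ is the second of $1/\theta$ equal parts of $I_m$. It is dyadic and lies in the left half of $I_m$. Put $t_*=l_{P+1}$. For $1\le m\le P$, define a window around the left endpoint of $I_m$, and a central part of $I_m$, by
\[
J_m=\big(l_m-\tfrac12\theta L_m,\ l_m+\tfrac12\theta L_m\big),
\qquad
C_m=\big[l_m+2\theta L_m,\ l_m+(1-2\theta)L_m\big).
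\]
The windows are disjoint and lie in $B\cap[0,t_*]$. Each $C_m$ lies to the right of $I_{m+1}$, which contains $t_*$. Hence the $C_m$ are disjoint and lie to the right of $t_*$.

\emph{The Gaussian variables.} Put $r=\sqrt{1-4\theta}$, and
\[
\xi_m=Z_{J_m},
\qquad
V_m=\frac1r\int_{C_m}\psi_{I_m}\,\ud W^1,
\qquad
Z'_m=Z_{I_m}-rV_m.
\]
The $V_m$ are independent standard Gaussian variables, and $\E[V_mZ_{I_m}]=r$. For $k\ne m$ we have $\E[V_mZ_{I_k}]=0$. If $k>m$, this holds because $I_k$ and $C_m$ are disjoint. If $k<m$, it holds because $\psi_{I_k}$ is constant on $I_m$ and $\int_{C_m}\psi_{I_m}\,\ud t=0$. By joint Gaussianity, $V=(V_1,\dots,V_P)$ is independent of
\[
\mathcal A=\sigma\big(U,\ (W_t)_{t\le t_*},\ Z'_1,\dots,Z'_P\big).
\]

Let $A_m$ be the event that no request falls in $J_m$. A forward rule never returns to $[0,t_*]$ after leaving it. Thus $A_m$ belongs to $\mathcal A$, up to a null set. This is the only use of the forward property. The variables $\xi_m$ are also $\mathcal A$-measurable.

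\emph{The test variables.} Define
\[
G_m=\one_{A_m}\,\xi_m\prod_{k\ne m}V_k.
\]
Apply Lemma \ref{lem:bridge} to the single interval $J_m$. All $V_k$ are $\mathcal F^\circ$-measurable, so
\[
\E[YG_m]=0,
\qquad
\|G_m\|^2=\PP(A_m).
\]
Integrating over $V$, conditionally on $\mathcal A$, shows that $\E[G_mG_k]=0$ for $k\ne m$. The same integration, applied to $F=\prod_k(rV_k+Z'_k)$, gives
\[
\E[FG_m]=r^{P-1}\,\E[\one_{A_m}\xi_mZ'_m]=r^{P-1}\,\E[\one_{A_m}\xi_mZ_{I_m}].
\]
Of the three times that define $Z_{I_m}$, only $l_m$ lies in $J_m$, and it is the midpoint of $J_m$. The first component of $W-W^\circ$ equals $-\frac12\sqrt{\theta L_m}\,\xi_m$ at that time. Hence $Z_{I_m}+\frac12\sqrt\theta\,\xi_m$ is $\mathcal F^\circ$-measurable, and
\[
\E[FG_m]=-\tfrac12\sqrt\theta\,r^{P-1}\,\PP(A_m).
\]

Bessel's inequality for the non-zero $G_m$ now yields
\[
\|F-Y\|^2\ge\frac\theta4(1-4\theta)^{P-1}\sum_{m=1}^P\PP(A_m)\ge\frac1{128P}\sum_{m=1}^P\PP(A_m),
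\]
because $(1-4\theta)^{P-1}\ge1-4\theta P\ge1/2$. Since the windows are disjoint subsets of $B$, the last sum is at least $P-\E\nu_B$.
\end{proof}

\subsection{Step 4 -- Assembly}
For $k\ge1$, let $B_k=[2^{-k-1}T,2^{-k}T)$ and $\Delta_k=T/2+B_k$. These dyadic intervals are pairwise disjoint. Let $F_k$ be a product as in Lemma \ref{lem:disjoint} or Lemma \ref{lem:nested}, built inside $B_k$. Then $\psi_{\Delta_k}F_k$ is a chaoslet, and its degree is the number of factors of $F_k$. Fix a unit vector $e\in\R^d$, and consider
\begin{equation}\label{eq:target}
X=e\sum_k\beta_k\,\psi_{\Delta_k}F_k\in\mathcal X(\beta).
\end{equation}
Given a scheme, put $Y_k=\beta_k^{-1}\int_0^T\psi_{\Delta_k}(t)\,e\cdot\widehat X_t\,\ud t$ whenever $\beta_k>0$. Then $Y_k\in L^2(\mathcal G)$. By Bessel's inequality in time, and since the $B_k$ are disjoint,
\begin{equation}\label{eq:split}
\|X-\widehat X\|^2\ge\sum_{k:\,\beta_k>0}\beta_k^2\,\|F_k-Y_k\|^2,
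\qquad
\sum_k\nu_{B_k}\le\nu.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rd}]
Write $R=R_\beta(\varepsilon)$. In \eqref{eq:target}, use products on disjoint intervals with a common degree $P\ge\max\{1,R\}$. Suppose that a scheme has error at most $\varepsilon$ and $\E\nu<R/3$. Then $\E\nu_{B_k}\le P/2$ for every $k$. By Lemma \ref{lem:disjoint}(2) and \eqref{eq:split}, the numbers $\delta_k=\exp(-6\,\E\nu_{B_k})$ are admissible in \eqref{eq:R}. Hence
\[
R\le3\sum_k\E\nu_{B_k}\le3\,\E\nu<R,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:three}]
Put
\[
N=\big\lfloor(16\varepsilon)^{-2/(2S-1)}\big\rfloor,
\qquad
P=\big\lfloor(16\varepsilon)^{-2/s}\big\rfloor-1.
\]
For small $\varepsilon$ these integers are positive, with $N\asymp N_\varepsilon$ and $P\asymp P_\varepsilon$. In \eqref{eq:target}, take $\beta_k=16\varepsilon N^{-1/2}$ for $k\le N$ and $\beta_k=0$ otherwise, and let every product have degree $P$. Then $\beta_k\le N^{-S}$ and $(1+P)^s(16\varepsilon)^2\le1$, so $X\in\mathcal X^{S,s}$.

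First use products on disjoint intervals. If $\E\nu\le N/4$, then at least $N/2$ indices $k\le N$ have $\E\nu_{B_k}\le1/2$. Lemma \ref{lem:disjoint}(2) and \eqref{eq:split} give
\[
\|X-\widehat X\|^2\ge128\exp(-3)\,\varepsilon^2>\varepsilon^2.
\]
Hence $\Mmean(X,\varepsilon)\ge N/4$. If $\nu<P$ almost surely, then Lemma \ref{lem:disjoint}(1) gives $\|X-\widehat X\|\ge16\varepsilon$. Hence $\Mmax(X,\varepsilon)\ge\max\{N/4,P\}$.

Now use products on nested intervals. By Lemma \ref{lem:nested} and \eqref{eq:split}, every forward scheme satisfies
\[
\|X-\widehat X\|^2\ge2\varepsilon^2\Big(1-\frac{\E\nu}{NP}\Big).
\]
Hence $\Mfwd(X,\varepsilon)\ge NP/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
Choose positive integers $P_1<P_2<\cdots$ such that $\eta_M<\beta_{k+1}/16$ for all $M\ge P_k/2$. In \eqref{eq:target}, let $F_k$ be the nested product of degree $P_k$. Given $M\ge P_1/2$, choose $k$ with $P_k/2\le M<P_{k+1}/2$. Apply Lemma \ref{lem:nested} to $F_{k+1}$, and use \eqref{eq:split}. Every forward scheme with $\E\nu\le M$ then has $\|X-\widehat X\|\ge\beta_{k+1}/16>\eta_M$.
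\end{proof}

\end{document}
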